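# The choice of algebra determines what hypercomplex-valued neural networks can learn from noisy gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal approximation does not distinguish between hypercomplex algebras: in a suitable basis, every finite-dimensional real algebra with identity gives universal networks. We show that training does distinguish them, and we identify the invariant responsible. It is the *slice algebra*, generated by the products $B_i^{\top}B_j$ of the slices of the multiplication table. We consider $n$ Gaussian inputs and a fixed polynomial target in boundedly many of them. Training methods see gradients of the square loss through Gaussian noise and have no preferred direction in the space of first-layer weights. For every algebra whose split-tanh networks are universal at some depth, and every non-integer $\kappa>1$, we determine the exact asymptotic error attainable with effective sample size $n^\kappa$ and $n^{o(1)}$ first-layer neurons. It is the variance left unexplained by an explicit submodule over the slice algebra. One such algebra is at least as good as another on all these targets if and only if its slice algebra contains that of the other. If it does not, it loses on some targets by an arbitrarily large power of $n$, at every width and depth. In particular, the real numbers, complex numbers, quaternions and octonions form a strict hierarchy, and for targets that vary with $n$ each of its steps is exponential. We compute the slice algebra of every algebra with identity. Degenerate Clifford algebras, once their activation basis is repaired, turn out to be strictly better in this model than their non-degenerate counterparts.

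**Mathematics Subject Classification (2020).** Primary 68T07, 68Q32; Secondary 15A66, 17A35.

**Keywords.** Clifford algebra, Gradient method, Hypercomplex-valued neural network, Leap exponent, Right ideal, Split activation function.

## 1. Introduction

Whoever builds a hypercomplex-valued neural network must first choose an algebra. Complex numbers, quaternions, dual numbers and matrix algebras have been compared experimentally [Hoffmann et al., 2020], but approximation theory offers little guidance. A network with a split activation is a real network with tied weights, so it expresses nothing that a real network of comparable size cannot.

A small example shows where an advantage can come from. Let $x\in\mathbb C^n$ be Gaussian, let $H_p$ be the normalized Hermite polynomial of degree $p$, and consider
$$f(x)=\operatorname{Re}x_1+H_p(\operatorname{Im}x_1).$$
The first gradient reveals the direction $\operatorname{Re}x_1$. A real network must then search the remaining $2n-1$ dimensions for $\operatorname{Im}x_1$, which is slow when $p$ is large. A complex neuron that computes $\operatorname{Re}x_1$ in its first coordinate already computes $\operatorname{Im}x_1$ in its second. We determine the exact extent of this effect.

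The approximation question, studied by Arena et al. [1997] and Valle et al. [2024], was settled by Saad [2026]. He showed that it is decided by the radicals and supports of the slices $B_j$ of the multiplication table. He also showed that every algebra with identity is universal at depth two in almost every basis, and asked how quantitative behavior depends on algebraic structure such as the radical. For learning, Wu et al. [2023] compared single complex and real neurons under gradient descent.

For real networks on Gaussian data, the relevant invariant of a target is its leap exponent [Abbe et al., 2023, Bietti et al., 2023, Dandi et al., 2023]. Damian et al. [2025] and Latourelle-Vigeant and Misiakiewicz [2026] give versions for wider classes of algorithms. The symmetries of a training method are known to limit what it can learn [Ng, 2004, Shamir, 2018, Abbe and Boix-Adserà, 2022], and Waber et al. [2026] prove a polynomial advantage for symmetry-aware training on symmetric multi-index targets. Our targets need have no symmetry, and the amount of weight sharing stays fixed as $n$ grows.

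Three questions remain. Can the algebra change the order of the cost of learning? Which invariant of the algebra decides this? When is one algebra better than another?

The main idea is that backpropagation carries an input direction into weight space through one slice $B_j$, and the next forward pass returns it through every transposed slice $B_i^\top$. Directions are therefore found in whole modules over the algebra $\mathcal C$ generated by the $B_i^\top B_j$. Conversely, every rotation commuting with $\mathcal C$ is a symmetry of training, so no other direction comes for free. The results below concern Gaussian inputs and the isotropic noisy-gradient methods of Definition 2.3.

- For every algebra and polynomial target, each $\mathcal C$-submodule gives an error floor below an explicit budget, at every depth and for any number of steps (Theorem 4.2).
- For algebras that are universal at some depth, and sigmoid activations, a network of bounded size attains the floor (Theorem 5.3). This gives the exact error at budget $n^\kappa$, for non-integer $\kappa>1$ and first-layer width $n^{o(1)}$ (Theorem 5.4).
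- These algebras are ordered as learners exactly by inclusion of their slice algebras. A failure of inclusion costs an arbitrarily large power of $n$, even at unrestricted width (Theorem 6.1).
- We compute $\mathcal C$ for every algebra with identity (Theorem 6.2). This gives the strict hierarchy $\mathbb R,\mathbb C,\mathbb H,\mathbb O$, and shows that null generators improve a Clifford algebra (Examples 6.3 and 6.4).
- For a target depending on $n$, each step of that hierarchy is exponential. The better algebra needs only one hidden layer, ordinary gradient steps and one reset of the biases (Proposition 6.5).

The lower bounds depend on the Gaussian gradient noise and on the square loss. The upper bound of Theorem 5.3 also holds with actual minibatches, but it uses a method that grows the network, not plain stochastic gradient descent.

Section 2 gives the definitions and Section 3 three lemmas. Sections 4 and 5 prove the lower and upper bounds. Section 6 compares algebras, and Section 7 lists open problems.

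## 2. Algebras, targets, and training

An *algebra* $\mathcal A$ is a Euclidean space of dimension $d$ with a bilinear product, not necessarily associative. Fix a basis $\mathcal E=(e_1,\dots,e_d)$, not necessarily orthonormal, with dual basis $(e_j^*)$. The *slices* are the operators $B_j$ defined by
$$e_j^*(wx)=\langle w,B_jx\rangle .$$
Operators on $\mathcal A$ act entrywise on $\mathcal A^n$. With $w\cdot x=\sum_l w_lx_l$, we then have $e_j^*(w\cdot x)=\langle B_j^\top w,x\rangle$.

**Definition 2.1.** The *slice algebra* $\mathcal C=\mathcal C(\mathcal A)$ is the unital operator algebra generated by all $B_i^\top B_j$. A *submodule* of $\mathcal A^k$ is a $\mathcal C$-invariant subspace.

A change of $\mathcal E$ preserves the span of the slices, so $\mathcal C$ depends only on the product and the inner product. Since $\mathcal C$ is closed under transposition, orthogonal complements of submodules are submodules.

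Networks alternate affine maps, whose weights multiply from the left, with the split activation $\sigma_{\mathcal E}(\sum z_je_j)=\sum\sigma(z_j)e_j$. Let $\mathcal N_\ell(n)$ be the vector space of networks $\mathcal A^n\to\mathcal A$ with $\ell$ hidden layers and algebra-valued output weights. A *sigmoid* is a bounded smooth $\sigma$ with all derivatives bounded and $\sigma'>0$, such as $\tanh$.

Call $(\mathcal A,\mathcal E)$ *admissible* if, for some $\ell$ and all $n$, the class $\mathcal N_\ell(n)$ approximates all continuous maps uniformly on compact sets. We use the following facts from Saad [2026, Theorems 5.1 and 5.2, Corollary 5.6]. Admissibility is the same for all continuous non-polynomial $\sigma$. For an algebra with identity, it holds exactly when no proper nonzero left ideal is spanned by basis vectors, and this is so for almost every basis.

In the admissible case $Q=\sum_jB_j^\top B_j$ is invertible, because no network can see its kernel. As $Q^{-1}\in\mathcal C$, every submodule $X$ then satisfies
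$$B_i^\top B_jv\in X\ \text{ for all } i,j\quad\Longrightarrow\quad v\in X. \tag{2.1}$$

The input $x\in\mathcal A^n$ is standard Gaussian, and norms and inner products of functions are taken in $L^2$. Let $P$ be the projection onto the first $k$ entries, $\mathcal A^k\subseteq\mathcal A^n$. The target is $f=h\circ P$. Unless stated otherwise, $h\colon\mathcal A^k\to\mathcal A$ is a fixed real polynomial map of degree $D$, and $n\to\infty$.

For $a\in\mathcal A$, let $T_q^a=\mathbb E\nabla^q\langle h,a\rangle$. The entries of these symmetric tensors are, up to normalization, the Hermite coefficients of $h$. For a subspace $U\subseteq\mathcal A^k$, let $U^\perp$ be its complement in $\mathcal A^k$, and put $h_U=\mathbb E[h\mid P_Ux]$.

**Definition 2.2.** Let $\lambda(U)$ be the least $p\ge1$ such that
$$T^a_{q+p}[u_1,\dots,u_q,v_1,\dots,v_p]\ne0$$
for some $a$, $q\geq 0$, $u_i\in U$ and $v_i\in U^\perp$. If there is none, that is, if $h=h_U$, put $\lambda(U)=\infty$. The *leap* of a nonconstant $h$ over $\mathcal A$ is
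$$\operatorname{Leap}_{\mathcal A}(h)=\max\{\lambda(U):\ U\text{ a submodule},\ h\ne h_U\}.$$

Thus $\lambda(U)$ is the least positive degree in the $U^\perp$ variables that occurs in the Hermite expansion of $h$.

**Definition 2.3.** A *gradient method* makes a fixed finite number of queries and then outputs a network $\widehat F$. Each choice may be random and may depend on the history. A query consists of a network $F$, a noise level $\tau>0$, and a set of parameters, in which each first-layer weight vector $w\in\mathcal A^n$ is included wholly or not at all. Let $J(x)$ be the Jacobian of $F(x)$ in these parameters. The answer is
$$\mathbb E\big[J^\top(F-f)\big]+\tau\xi ,$$
where $\xi$ is a fresh standard Gaussian vector. The *cost* of the query is $\|J\|^2/(n\tau^2)$, where $\|J\|^2=\mathbb E|J(x)|_{\rm HS}^2$.

The method has *budget* $N$ if the total cost is at most $N$ along every history. It has *width* $m$ if every queried network has at most $m$ first-layer neurons. It is *isotropic* if its rules commute in distribution with every orthogonal map of $\mathcal A^n$, applied simultaneously to all first-layer weight vectors and their gradients.

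The answer is a noisy gradient of the loss $\mathcal L=\frac12\|F-f\|^2$. When residuals are of order one, a minibatch of $b$ examples gives the gradient of one first-layer neuron with variance of order $\|J\|^2/(nb)$ per coordinate. The cost is therefore an effective sample size, charged for each queried neuron.

With Gaussian or zero first-layer initialization, gradient descent is isotropic. It remains so with momentum, weight decay, normalized weight vectors or orthogonalized updates. Coordinatewise methods such as Adam are not isotropic. A method may be tailored to $h$, since isotropy prevents it from using the location of the relevant inputs.

## 3. Three lemmas

The first lemma identifies the symmetries of a first layer.

**Lemma 3.1.** *An orthogonal map $g$ of $\mathcal A^n$ commutes with $\mathcal C$ if and only if there is an orthogonal map $\tilde g$ with $(\tilde gw)\cdot(gx)=w\cdot x$ for all $w,x$. In that case, the error of an isotropic method has the same distribution for the targets $f$ and $f\circ g^{-1}$.*

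*Proof.* The identity says that $B_jg=\tilde gB_j$ for all $j$. It implies $g^\top B_i^\top B_jg=B_i^\top B_j$. Conversely, if $g$ commutes with $\mathcal C$, then $|\sum_jB_jgx_j|=|\sum_jB_jx_j|$ for all $x_1,\dots,x_d\in\mathcal A^n$. Hence $\sum B_jx_j\mapsto\sum B_jgx_j$ is a well-defined isometry of $\sum_j\operatorname{im}B_j$ onto itself. Extend it by the identity on the complement.

Replacing $f$ by $f\circ g^{-1}$ and each first-layer vector $w$ by $\tilde gw$ multiplies the first-layer gradients by $\tilde g$. It preserves the other gradients, the error, and the law of the noise. By induction on the queries, $\tilde g$ carries the law of one run to that of the other. ∎

When $p=\lambda(U)<\infty$, define the nonzero subspace
$$V(U)=\operatorname{span}\big\{P_{U^\perp}T^a_{q+p}[u_1,\dots,u_q,v_1,\dots,v_{p-1},\cdot\,]:\ a\in\mathcal A,\ q\ge0,\ u_i\in U,\ v_i\in U^\perp\big\}. \tag{3.1}$$
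On $U^\perp$, the symmetric form $T^a_{q+p}[u_1,\dots,u_q,\cdots]$ vanishes as soon as one argument is orthogonal to $V(U)$. So the span is unchanged if we require $v_i\in V(U)$.

Put $U^{(0)}=0$ and $U^{(i+1)}=U^{(i)}+\mathcal C\,V(U^{(i)})$, stopping when $\lambda=\infty$. For an integer $s\geq1$, let $U_s$ be the first member of this chain with $\lambda>s$. For $\mathcal A=\mathbb R$, such chains are the leap decompositions of Abbe et al. [2023] and Bietti et al. [2023].

**Lemma 3.2.** *$U_s$ is the smallest submodule with $\lambda>s$. Consequently, $h=h_{U_s}$ if and only if $\operatorname{Leap}_{\mathcal A}(h)\le s$, and the leap is the largest finite value of $\lambda$ along the chain.*

*Proof.* Let $U'$ be a submodule with $\lambda(U')>s$. Suppose that $U\subseteq U'$ and $p=\lambda(U)\le s$. Pair a generator in (3.1) with a vector $y\in U'^\perp$, and split each $v_i$ along $U'\oplus U'^\perp$. Every resulting term has between $1$ and $p$ arguments in $U'^\perp$ and the rest in $U'$, so it vanishes. Thus $V(U)\subseteq U'$, and induction gives $U_s\subseteq U'$. In particular, $h=h_{U_s}$ exactly when every submodule with $\lambda>s$ has $\lambda=\infty$. The remaining statements follow. ∎

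The last lemma is a standard Gaussian correlation bound.

**Lemma 3.3.** *Let $U,S,V$ be subspaces of $\mathcal A^n$ with $S,V\perp U$. Let $\phi,r\in L^2$ depend only on the projections of $x$ to $U+S$ and $U+V$, respectively. If every Hermite term of $r$ has degree at least $p$ in the $V$ variables, then*
$$|\langle\phi,r\rangle|\le\|P_SP_V\|_{\rm op}^p\,\|\phi\|\,\|r\|.$$

*Proof.* Choose orthonormal bases of $S$ and $V$ with $\langle s_i,v_j\rangle=\omega_i\delta_{ij}$, where $0\le\omega_i\le\|P_SP_V\|_{\rm op}$. Normalized Hermite monomials in these bases have inner product $\prod_i\omega_i^{\alpha_i}$ if they have the same multi-index $\alpha$, and zero otherwise. Expand both functions conditionally on $P_Ux$ and apply the Cauchy–Schwarz inequality. ∎

## 4. Submodules give error floors

In this section the algebra is arbitrary. So is the activation, provided that $F$ and the Jacobian given by the chain rule are square-integrable. This includes ReLU.

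Fix a submodule $U\subseteq\mathcal A^k$ and let $n\ge2k$. Write $f=f_0+r$ with $f_0=h_U\circ P$. Let $g_0$ exchange $U^\perp\subseteq\mathcal A^k$ with its copy in entries $k+1,\dots,2k$, and fix everything orthogonal to both. Let $o$ be a Haar-distributed element of $O(n-k)$, acting on the last $n-k$ entries.

The map $og_0$ commutes with $\mathcal C$ and fixes $U$ pointwise. It transforms the target into $f_0+r_o$, where $r_o=r\circ(og_0)^{-1}$. Put
$$\rho_0=\mathbb E_o|\langle r_I,r_o\rangle|.$$
The next proof compares a run with one on an uninformative target, as in Abbe and Sandon [2020] and Abbe and Boix-Adserà [2022].

**Proposition 4.1.** *Let $h\in L^2$. Suppose that an isotropic method has budget $N$, and that each of its possible queries satisfies*
$$\mathbb E_o\big|\mathbb E_x[J^\top r_o]\big|^2\le\rho\|J\|^2. \tag{4.1}$$
*Then, for every $\epsilon>0$,*
$$\mathbb P\big(\|\widehat F-f\|^2\le\|r\|^2-\epsilon\big)\le\rho_0/\epsilon+\tfrac12\sqrt{\rho nN}.$$
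*Condition (4.1) always holds with $\rho=\rho_0$.*

*Proof.* The symmetric kernel $\langle r_o,r_{o'}\rangle$ has all absolute row integrals equal to $\rho_0$. By the Schur test,
$$\mathbb E_o\langle\phi,r_o\rangle^2\le\rho_0\|\phi\|^2\qquad(\phi\in L^2). \tag{4.2}$$
Applying this to the columns of $J$ proves the last statement.

Let $\mathbb P_o$ and $\mathbb P_*$ be the laws of the run for the targets $f_0+r_o$ and $f_0$. The chain rule for relative entropy gives
$$\mathbb E_o\,\mathrm{KL}(\mathbb P_*\,\|\,\mathbb P_o)=\mathbb E_*\sum_t\frac{\mathbb E_o|\mathbb E_x[J_t^\top r_o]|^2}{2\tau_t^2}\le\frac{\rho nN}2 .$$
By Pinsker's inequality, the mean total variation distance is at most $\frac12\sqrt{\rho nN}$.

Write $\widehat F-f_0=c\phi$ with $\|\phi\|=1$. Then
$$\|\widehat F-f_0-r_o\|^2\ge\|r\|^2-\langle\phi,r_o\rangle^2.$$
Under $\mathbb P_*$, the function $\phi$ is independent of $o$. By (4.2), the left side is at most $\|r\|^2-\epsilon$ with probability at most $\rho_0/\epsilon$. This proves the bound on average over the targets $f_0+r_o$. By Lemma 3.1, the probability for each of them equals that for $f$. ∎

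**Theorem 4.2.** *Let $h$ be a polynomial and $U$ a submodule with $p=\lambda(U)<\infty$. Consider isotropic methods of width $m$ and budget $N$, where*
$$N=o\big(n^{p-1}/m^p\big)\qquad\text{or}\qquad N=o\big(n^{p/2-1}\big).$$
*For every $\epsilon>0$, the error $\|\widehat F-f\|^2$ exceeds $\|h-h_U\|^2-\epsilon$ with probability tending to one.*

*Proof.* Put $V_o=og_0U^\perp$. For a fixed subspace $S$, let $\omega=\|P_SP_{V_o}\|_{\rm op}$. We claim that, for each $q\geq0$,
$$\mathbb E_o\,\omega^q\le C_q(\dim S/n)^{q/2}. \tag{4.3}$$
Indeed, $V_o\subseteq\operatorname{span}(o_1,\dots,o_k)\otimes\mathcal A$, where the $o_l$ are columns of $o$. So $\omega^2$ is bounded by a sum of $kd\dim S$ terms $\langle s,o_l\rangle^2$ with fixed vectors $|s|\le1$. Each term has every fixed $L^q$ norm $O(1/n)$, and Minkowski's inequality gives (4.3).

Lemma 3.3 with $S=V_I$ now yields $\rho_0=O(n^{-p/2})$. Proposition 4.1 settles the second case, and also the first when $m\ge\sqrt n$. For $m<\sqrt n$, it suffices to prove (4.1) with $\rho=O((m/n)^p)$. We may treat the queried parameters one block at a time.

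Let $H$ be spanned by $U$ and the vectors $B_j^\top w_i$ of the queried network. Write $H=U\oplus S$ orthogonally, so that $\dim S\le md$. A parameter other than a first-layer weight gives a column $\phi$ of $J$ that depends only on $P_Hx$. For such a column, Lemma 3.3 and (4.3) give
$$\mathbb E_o\langle\phi,r_o\rangle^2\le C(m/n)^p\|\phi\|^2. \tag{4.4}$$

A first-layer vector gives a block $J=\sum_j\psi_j(B_jx)^\top$, where the $\mathcal A$-valued functions $\psi_j$ depend only on $P_Hx$. After rewriting this sum in another basis of the span of the slices, we may assume that the $d\times d$ matrices $B_j$ are Hilbert–Schmidt orthonormal.

Let $P'=I-P_H$. Splitting $x=P_Hx+P'x$ gives an orthogonal decomposition $J=J_H+J'$, and (4.4) applies to the columns of $J_H$. For real $c_j$, the operator $\sum c_jB_j$ on $\mathcal A^n$ has squared Hilbert–Schmidt norm $n|c|^2$ and operator norm at most $|c|$. Hence, for large $n$,
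$$\|J'\|^2\ge(n-\dim H)\sum_j\|\psi_j\|^2\ge\frac n2\sum_j\|\psi_j\|^2 .$$
Gaussian integration by parts in the directions orthogonal to $H$ gives
$$\mathbb E_x[J'^\top r_o]=\sum_jB_jP'\,\mathbb E_x\big[(\nabla r_o)^\top\psi_j\big].$$
The Hermite terms of each partial derivative of $r_o$ have degree at least $p-1$ in the $V_o$ variables. By Lemma 3.3, the last vector has squared norm at most $C\omega^{2p-2}\sum_j\|\psi_j\|^2$. Its mean over $o$ is therefore at most $C(m/n)^{p-1}\|J'\|^2/n$, which is at most $C(m/n)^p\|J'\|^2$. ∎

## 5. Attaining the floor

Now let $(\mathcal A,\mathcal E)$ be admissible with universal depth $\ell$, and let $\sigma$ be a sigmoid. We grow the first layer using gradients at a new neuron with zero weights, an idea related to GradMax [Evci et al., 2022].

Given first-layer weights $w_1,\dots,w_m$ of norm at most one, define
$$Z\colon\mathbb R^{md}\to\mathcal A^n,\qquad Zc=\sum_{i,j}c_{ij}B_j^\top w_i.$$
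The pre-activations $z=Z^\top x$ have covariance $\Sigma=Z^\top Z$. It lies in a compact set $\mathcal S_m$ of positive semidefinite matrices that is independent of $n$.

A *head* is a network $\Phi\in\mathcal N_\ell(m+1)$. Apply it to the outputs of the $m$ neurons and of one more neuron $\sigma_{\mathcal E}(w\cdot x)$, all with zero bias. In terms of pre-activations, the result is $\Psi(z,z')=\Phi(\sigma(z),\sigma(z'))$. Put $\psi_j(z)=\partial_{z'_j}\Psi(z,0)$. The gradient of the loss in $w$ at $w=0$ is
$$\sum_jB_j\,\mathbb E\big[\langle\Psi(z,0)-f(x),\psi_j(z)\rangle\,x\big].$$
Let $\mu_\Sigma(\Phi)$ be the tuple of moments
$$c_j=\mathbb E\nabla\langle\Psi(\cdot,0),\psi_j\rangle(z),\qquad M_{j,q}=\mathbb E\nabla^q\psi_j(z)\qquad(1\le j\le d,\ 0\le q\le D+1).$$
It lies in the finite-dimensional space $\mathcal M$ of all tuples with $c_j\in\mathbb R^{md}$ and $M_{j,q}\in\mathcal A\otimes\operatorname{Sym}^q\mathbb R^{md}$. Since $f(x)\otimes x$ has degree at most $D+1$, integration by parts and the Hermite expansion show that the gradient equals $G_Z(\mu_\Sigma(\Phi))$, where
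$$G_Z(\mu)=\sum_jB_j\Big(Zc_j-\sum_{q=0}^{D+1}\frac1{q!}\big\langle Z^{\otimes q}M_{j,q},\ \mathbb E\nabla^q(f\otimes x)\big\rangle\Big). \tag{5.1}$$
The pairing contracts the output index and the $q$ derivative indices. The map $G_Z$ is linear on $\mathcal M$.

Call a finite family of heads *rich* if its moment tuples span $\mathcal M$ for every $\Sigma\in\mathcal S_m$. By continuity and compactness, each $\mu$ is then a combination of these tuples with coefficients $O(|\mu|)$, uniformly in $\Sigma$.

**Lemma 5.1.** *Rich families exist. Moreover, for any sufficiently wide head architecture, a family with independent Gaussian parameters is rich with probability tending to one as its size grows.*

*Proof.* First, $\mathcal N_\ell(m+1)$ approximates smooth maps in $C^{D+2}$ on compact sets. To see this, approximate uniformly on a larger set and mollify. The mollified network is a $C^{D+2}$ limit of Riemann sums of its translates, and these sums are networks.

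Consider the functions $\Psi=a_0+z'_j\pi(z)a$, where $a_0\in\{0,e_1\}$, $a\in\mathcal E$, and $\pi$ is a monomial of degree at most $D+1$. The map $\pi\mapsto(\mathbb E\nabla^q\pi)_q$ is triangular and invertible. So the choices with $a_0=0$ span the tuples in which all $c_j$ vanish. The choices with $a_0=a=e_1$ and linear $\pi$ supply the coordinates $c_j$. Thus these functions have spanning moments for every $\Sigma$.

By compactness, spanning survives perturbations of the moments that are small uniformly on $\mathcal S_m$. Multiplying by a sufficiently wide smooth cutoff is such a perturbation. Since $\sigma'>0$, a compactly supported smooth $\Psi$ is a smooth function of $(\sigma(z),\sigma(z'))$. Approximating that function by a network in $C^{D+2}$, on a closed cube containing all the activations, is another such perturbation. This gives a rich family.

Pad its members with zero weights to a common architecture. Richness persists when each member varies in a small parameter neighborhood, and independent Gaussian draws eventually meet all these neighborhoods. ∎

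**The growth method.** Let $b=\lceil n^\kappa\rceil$ with $\kappa>1$, and use the noise level $\tau=b^{-1/2}$ throughout.

1. Start with $kd$ independent uniform unit vectors as first-layer weights.
2. In each round, query the gradient at $w=0$ for each head in a rich family. Orthonormalize the answers by Gram–Schmidt and append them as new first-layer weights. A dependent answer contributes a zero weight.
3. After a fixed number of rounds, attach $\ell$ fixed hidden layers and train the output weights by gradient descent.

The heads are fixed independently of $n$. The method is isotropic, and each query costs $O(b)$. Its update rule does not involve $\mathcal C$.

In step 2, we use only that the error $\zeta$ of each answer satisfies
$$\mathbb E|\zeta|^2=O(n/b),\qquad \mathbb E|P\zeta|^2=O(1/b). \tag{5.2}$$
These bounds also hold when the gradient is computed on $b$ fresh examples, with or without added noise. Indeed, the gradient on one example has norm $O((1+|f(x)|)|x|)$, and its projection has norm $O((1+|f(x)|)|Px|)$.

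Write $O_P$ for boundedness in probability as $n\to\infty$. A *feature at round $t$* is a sequence of random vectors $y=Zc$ with $|c|=O_P(1)$, where $Z$ comes from the weights present after round $t$. The method need not know $c$. Features persist in later rounds and are closed under linear combinations with $O_P(1)$ coefficients. Put $\delta=n^{-(\kappa-1)/2}$.

**Lemma 5.2.** *Let $y^*$ be either a feature at round $t$, or a vector $T^a_{q+1}[Py_1,\dots,Py_q,\cdot\,]$ formed from features at round $t$. Let $\varrho\ge\delta$ be deterministic with $|y^*|=O_P(\varrho)$. For all $i,j$, there is a feature at round $t+1$ of the form*
$$\varrho^{-1}B_i^\top B_jy^*+\zeta,\qquad|\zeta|=O_P(\delta/\varrho),\quad|P\zeta|=O_P(n^{-1/2}).$$

*Proof.* We first show that $B_jy^*=G_Z(\mu)$ with $|\mu|=O_P(1)$. For a feature, use the entry $c_j$ in (5.1). In the other case we may assume $q<D$. Write $y_l=Zc^l$, take $M_{j,q}=-q!\,a\otimes\operatorname{Sym}(c^1\otimes\dots\otimes c^q)$, and set the other entries to zero. The value of $G_Z$ is
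$$B_j\,\mathbb E\,\partial_{y_1}\cdots\partial_{y_q}\big(\langle f,a\rangle x\big)=B_j\Big(y^*+\sum_{l=1}^qT^a_{q-1}\big[(Py_{l'})_{l'\ne l}\big]\,y_l\Big).$$
The sum on the right is a feature, so an $O_P(1)$ choice of $c_j$ cancels it.

By richness, $B_jy^*$ is a combination of the exact gradients with $O_P(1)$ coefficients. Form the same combination of the answers and divide by $\varrho$. By (5.2), the result is $w=\varrho^{-1}B_jy^*+\zeta'$, with
$$|\zeta'|=O_P(\delta/\varrho),\qquad |P\zeta'|=O_P(n^{-1/2}\delta/\varrho).$$
The vector $w$ has norm $O_P(1)$ and lies in the span of the new orthonormal weights. Its coefficients in them are therefore $O_P(1)$, and $B_i^\top w$ is the required feature. ∎

**Theorem 5.3.** *Let $(\mathcal A,\mathcal E)$ be admissible, $\sigma$ a sigmoid, and $h$ a polynomial. Let $s\ge2$ be an integer, $\kappa>s-1$, and $\epsilon>0$. The growth method can be run with numbers of neurons and queries independent of $n$, and hence with budget $O(n^\kappa)$, so that*
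$$\|\widehat F-f\|^2\le\|h-h_{U_s}\|^2+\epsilon$$
*with probability at least $1-\epsilon$ for all large $n$. The same holds if each gradient is computed on $\lceil n^\kappa\rceil$ fresh examples.*

*Proof.* *Step 1: the directions reached at each scale form a submodule.* For $0\le\beta\le\frac12$, let $X_\beta$ be the space of $v\in\mathcal A^k$ such that $n^{-\beta}v=Py$ for a feature $y$ at some fixed round. These spaces increase with $\beta$.

The square matrix $\sqrt n\,[Pw_1,\dots,Pw_{kd}]$ of initial weights converges in law to an almost surely invertible Gaussian matrix. Also, each $v\in\mathcal A^k$ equals $\sum_jB_j^\top(B_jQ^{-1}v)$. Hence every random vector of $\mathcal A^k$ of size $O_P(n^{-1/2})$ is the projection of an initial feature.

It follows that $X_{1/2}=\mathcal A^k$, and that the error $P\zeta$ in Lemma 5.2 can be cancelled exactly by adding an initial feature. Applying that lemma to a feature, with $\varrho=1$, shows that each $X_\beta$ is a submodule.

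*Step 2: $U_s\subseteq X_0$.* The argument is a form of tensor power iteration [Richard and Montanari, 2014]. Suppose that $U\subseteq X_0$, $p=\lambda(U)\le s$, and $V(U)\subseteq X_\beta$. Take $u_i\in U$ and $v_i\in V(U)$, and put
$$v^*=T^a_{q+p}[u_1,\dots,u_q,v_1,\dots,v_{p-1},\cdot\,].$$
Lemma 5.2 applies to $y^*=n^{-(p-1)\beta}v^*$ with $\varrho=\max\{n^{-(p-1)\beta},\delta\}$. It gives $B_i^\top B_jv^*\in X_{\beta'}$ for all $i,j$, where
$$\beta'=\max\Big\{0,\ (p-1)\beta-\frac{\kappa-1}2\Big\}\le\max\Big\{0,\ \beta-\frac{\kappa-s+1}2\Big\}.$$
By (2.1), $v^*\in X_{\beta'}$. Since $U\subseteq X_{\beta'}$, also $P_{U^\perp}v^*\in X_{\beta'}$. These vectors span $V(U)$, so $V(U)\subseteq X_{\beta'}$.

Starting from $\beta=\frac12$, finitely many repetitions reach $\beta=0$. Thus $U+\mathcal C\,V(U)\subseteq X_0$, and induction along the chain gives $U_s\subseteq X_0$.

*Step 3: accurate features.* Let $X_*$ be the space of vectors of $\mathcal A^k$ whose distance from some feature tends to zero in probability. Since $\delta\to0$, Lemma 5.2 with $\varrho=1$ shows that $X_*$ is a submodule. Together with Step 2 and (2.1), it also shows that $X_*$ contains
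$$Y=\operatorname{span}\{T^a_{q+1}[u_1,\dots,u_q,\cdot\,]:\ a\in\mathcal A,\ q\geq0,\ u_i\in U_s\}.$$
We have $Y\subseteq U_s$ because $\lambda(U_s)>1$. The Hermite tensors of $h_{U_s}$ are the restrictions of the $T_q^a$ to $U_s$, and they vanish when one argument is orthogonal to $Y$. So $h_{U_s}$ is a polynomial in the coordinates along $Y$.

Replace a basis of $Y$ by nearby features, and stop growing at a round where they are all present. We obtain a polynomial map $\pi$ of degree at most $D$, with $O_P(1)$ coefficients, such that
$$\|\pi(Z^\top x)-h_{U_s}(Px)\|\to0\quad\text{in probability}.$$

*Step 4: the output layer.* With probability at least $1-\epsilon/2$, the polynomial $\pi$ lies in a fixed compact set. Fix $\epsilon'>0$ and take a finite $\epsilon'$-net of this set in the norm $\sup_{\Sigma\in\mathcal S_m}\|\cdot\|_{L^2(N(0,\Sigma))}$. By a cutoff and universality, each member of the net is within $\epsilon'$ in this norm of some $\Phi(\sigma(z))$ with $\Phi\in\mathcal N_\ell(m)$.

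Attach the hidden layers of these finitely many networks in parallel. On the same event, some output weight vector $\alpha^*$ of bounded norm gives
$$\|F-f\|\le\|h-h_{U_s}\|+2\epsilon'+o_P(1).$$
The loss is a convex quadratic in the output weights, with Hessian bounded by a constant $K$. Exact gradient descent with step $1/K$ satisfies the standard bound
$$\mathcal L(\alpha_t)\le\mathcal L(\alpha^*)+\frac{K|\alpha_0-\alpha^*|^2}{2t}. \tag{5.3}$$
Each step is nonexpansive, so gradient errors displace $\alpha_t$ by at most the sum of their norms divided by $K$. For fixed $t$ this is $o_P(1)$, under either kind of noise. Choose $\epsilon'$ small and then $t$ large. ∎

Define $\operatorname{Err}_{\mathcal A}(h,\kappa)$ to be the infimum of the numbers $e$ with the following property: there are isotropic methods of budget $n^\kappa$ and width $n^{o(1)}$ whose error $\|\widehat F-f\|^2$ is at most $e$ with probability at least $\frac12$, for all large $n$.

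**Theorem 5.4.** *Let $(\mathcal A,\mathcal E)$ be admissible, $\sigma$ a sigmoid, and $h$ a nonconstant polynomial. For every non-integer $\kappa>1$,*
$$\operatorname{Err}_{\mathcal A}(h,\kappa)=\big\|h-h_{U_{\lceil\kappa\rceil}}\big\|^2 .$$
*This error is zero if and only if $\kappa>\operatorname{Leap}_{\mathcal A}(h)-1$.*

*Proof.* Let $s=\lceil\kappa\rceil$. For the upper bound, apply Theorem 5.3 with an exponent in $(s-1,\kappa)$. The lower bound is trivial if $h=h_{U_s}$. Otherwise $\lambda(U_s)-1\ge s>\kappa$, and Theorem 4.2 applies. The last statement follows from Lemma 3.2. ∎

## 6. Comparing algebras

To compare two admissible algebras on the same data, fix an isometric identification $E=\mathcal A^{n_1}=\mathcal B^{n_2}$ and take inputs in $E^n$. Both slice algebras act on $E$. We use sigmoid activations and real-valued targets, embedded in each algebra along a unit vector. Say that $\mathcal A$ *dominates* $\mathcal B$ if
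$$\operatorname{Err}_{\mathcal A}(h,\kappa)\le\operatorname{Err}_{\mathcal B}(h,\kappa)$$
for all $k$, all polynomials $h$ on $E^k$, and all non-integer $\kappa>1$.

**Theorem 6.1.** *$\mathcal A$ dominates $\mathcal B$ if and only if $\mathcal C(\mathcal B)\subseteq\mathcal C(\mathcal A)$. If this inclusion fails, then for every $p\ge3$ there is a polynomial $h$ with*
$$\operatorname{Leap}_{\mathcal B}(h)=2,\qquad\operatorname{Leap}_{\mathcal A}(h)=p.$$
*Networks over $\mathcal B$ learn it to any fixed accuracy with budget $n^\kappa$ for every $\kappa>1$. Isotropic methods over $\mathcal A$ with budget $o(n^{p/2-1})$ have error at least $1-o_P(1)$, whatever their width and depth.*

*Proof.* If the inclusion holds, then $U_s$ for $\mathcal A$ is also a submodule for $\mathcal B$. By Lemma 3.2 it contains $U_s$ for $\mathcal B$, and Theorem 5.4 gives domination.

Otherwise, take $c\in\mathcal C(\mathcal B)\setminus\mathcal C(\mathcal A)$. Let $k=\dim E$, and let the entries of $u\in E^k$ be a basis of $E$. An operator on $E$ is determined by its value at $u$, so $cu$ is not in $U=\mathcal C(\mathcal A)u$. Hence $U'=\mathcal C(\mathcal B)U$ strictly contains $U$. Choose a unit vector $v\in U'$ orthogonal to $U$, and set
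$$h(x)=|P_Ux|^2+H_p(\langle v,x\rangle).$$
Its only nonzero Hermite tensors of positive order are $2P_U$ and a multiple of $v^{\otimes p}$. Therefore $\lambda(0)=2$, $V(0)=U$, $\lambda(U)=p$ and $V(U)=\mathbb Rv$.

The chain over $\mathcal B$ is $0\subset U'$, and the chain over $\mathcal A$ is $0\subset U\subset U+\mathcal C(\mathcal A)v$. This gives the two leaps. Since $\|h-h_U\|^2=1$, Theorems 4.2 and 5.3 finish the proof. ∎

It remains to compute slice algebras. Write $L_u$ and $R_u$ for left and right multiplication by $u$. Let $\mathcal K\subseteq\mathcal A$ be the span of the elements $u$ for which $L_u$ and $R_u$ are orthogonal and $(wu)x=w(ux)$ for all $w,x$.

**Theorem 6.2.** *If $\mathcal A$ has an identity, then $\mathcal K$ is a semisimple associative subalgebra, and*
$$\mathcal C(\mathcal A)=\{c\in\operatorname{End}(\mathcal A):\ cL_u=L_uc\text{ for all }u\in\mathcal K\}.$$

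*Proof.* Let $g$ be orthogonal and commute with $\mathcal C$. Lemma 3.1 with $n=1$ gives $(\tilde gw)(gx)=wx$. Put $u=g1$. Taking $x=1$ shows that $R_u=\tilde g^{-1}$, so $R_u$ is orthogonal and $\tilde gu=1$. Taking $w=u$ gives $g=L_u$. Replacing $w$ by $wu$ gives $w(ux)=(wu)x$. Conversely, for each such $u$, the pair $g=L_u$, $\tilde g=R_u^{-1}$ satisfies Lemma 3.1.

The commutant of $\mathcal C$ is a unital algebra closed under transposition, so it is semisimple. It is spanned by its orthogonal elements: a symmetric element is a combination of the identity and spectral reflections, and a skew element $A$ is the derivative of $e^{tA}$. The commutant is therefore $\{L_u:u\in\mathcal K\}$. On $\mathcal K$, the map $u\mapsto L_u$ is injective and satisfies $L_uL_v=L_{uv}$. The double commutant theorem completes the proof. ∎

For an associative algebra with identity, $\mathcal C$ thus contains all right multiplications, and the submodules of $\mathcal A$ are right ideals. Left ideals obstruct approximation in Saad [2026], while right ideals obstruct learning. In the examples, the standard bases are orthonormal.

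**Example 6.3 (Division algebras).** For $\mathbb R$, $\mathbb C$ and $\mathbb H$ we have $\mathcal K=\mathcal A$, so $\mathcal C$ consists of the right multiplications. The nucleus of the alternative algebra $\mathbb O$ is $\mathbb R$, so there $\mathcal K=\mathbb R$ and $\mathcal C=M_8(\mathbb R)$. All four algebras are admissible in their standard bases. Identify
$$\mathbb C=\mathbb R\oplus i\mathbb R,\qquad\mathbb H=\mathbb C\oplus j\mathbb C,\qquad\mathbb O=\mathbb H\oplus e_5\mathbb H .$$
The slice algebras increase strictly, so each algebra strictly dominates the preceding one. The octonions dominate every admissible algebra of dimension eight.

**Example 6.4 (Clifford algebras).** In $\mathrm{Cl}(p,q,r)$, multiplication by a blade without null generators permutes the blades up to sign. Hence $\mathcal K\supseteq\mathrm{Cl}(p,q,0)$. Being semisimple, $\mathcal K$ meets the nilpotent ideal spanned by the other blades trivially, so $\mathcal K=\mathrm{Cl}(p,q,0)$.

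Let $r\ge1$, and let $\mathcal B$ be obtained by giving the null generators squares $\pm1$. Identify the two algebras blade by blade. Left multiplication by $\mathrm{Cl}(p,q,0)$ is the same in both, whereas $\mathcal K=\mathcal B$ for $\mathcal B$. Thus $\mathrm{Cl}(p,q,r)$, in any admissible activation basis, strictly dominates $\mathcal B$. In the blade basis, by contrast, it is not universal at any depth [Saad, 2026, Proposition 6.2].

In dimension two, the complex and split-complex numbers are incomparable. The dual numbers with activation basis $(1,1+\varepsilon)$ strictly dominate both.

The final result shows that the hierarchy does not depend on the growth method. Its proof uses periodic targets as in Shamir [2018], one large step followed by a bias reset as in Damian et al. [2022], and the bias differences of Saad [2026].

**Proposition 6.5 (An exponential separation).** *Let $(\mathcal A,\mathcal B)$ be $(\mathbb C,\mathbb R)$, $(\mathbb H,\mathbb C)$ or $(\mathbb O,\mathbb H)$, identified as in Example 6.3, with $e_1=1$. Let*
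$$f_n(x)=e_1^*(x_1)+\sin\big(\sqrt n\,e_d^*(x_1)\big).$$

*(a) Every isotropic method over $\mathcal B$ with budget at most $e^{n/3}$ has error at least $\frac12-o_P(1)$, at any width and depth.*

*(b) A split-tanh network over $\mathcal A$ with one hidden layer reaches error $o_P(1)$ with polynomial size, budget and number of steps. It takes one gradient step on the hidden weights from zero, resets the biases to a fixed grid, and runs gradient descent on the output weights.*

*Proof.* (a) Apply Proposition 4.1 on $\mathcal B^{2n}$ with $k=2$ and $U=\mathcal B\times0$. The residual $r$ is the sine term, and $\|r\|^2\to\frac12$. We have $\langle r_I,r_o\rangle=e^{-n}\sinh(n\theta)$, where $\theta$ is a coordinate of a uniform unit vector in $\mathbb R^{2n-2}$. Since $\mathbb Ee^{t\theta}\le e^{t^2/(4n-4)}$, it follows that $\rho_0\le e^{-n/2}$ for $n\ge2$. The probability bound therefore tends to zero.

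(b) Take $m=2(2n^2+1)$ neurons with zero weights, zero biases and output weights $1$. The negative gradient for each weight vector is $(1,0,\dots,0)+O(\sqrt n\,e^{-n/2})$. Take a step of size $n$, and assign the biases $-ie_j$, for integers $|i|\le n^2$ and $j\in\{1,d\}$.

Suppose first that every weight vector is exactly $(n,0,\dots,0)$, and write $t=e_j^*(x_1)$. The difference of two neurons with consecutive biases, multiplied on the left by $\frac12e_j^{-1}$, is
$$\tfrac12\big[\tanh(nt-i)-\tanh(nt-i-1)\big]=\mathbb P\big(i<nt-Y<i+1\big),$$
where $Y$ has density $\frac12\operatorname{sech}^2$. Let $\phi$ be $t\mapsto t$ for $j=1$ and $t\mapsto\sin(\sqrt n\,t)$ for $j=d$. Sum the differences with coefficients $\phi(i/n)$. Since $\phi$ is $\sqrt n$-Lipschitz, the result differs from $\phi(t)$ by at most
$$n^{-1/2}(1+\mathbb E|Y|)+|\phi(t)|\,\mathbb P\big(|t-Y/n|\ge n\big),$$
which tends to zero in Gaussian $L^2$. Hence output weights $\alpha^*$ of polynomial norm give error $o(1)$.

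Now take $\tau=n^{-C}$. Since $\tanh$ is Lipschitz, for large $C$ the actual hidden weights give error $o_P(1)$ with the same $\alpha^*$. The Hessian in the output weights is bounded by $md$, so (5.3) shows that polynomially many steps suffice. Increasing $C$ makes their accumulated noise negligible, and the budget remains polynomial. ∎

## 7. Conclusion and open problems

The slices of a multiplication table govern both approximation and learning. Their radicals and supports decide universality, and for an algebra with identity a change of activation basis removes every obstruction at depth two. The algebra generated by their products is unaffected by that change. For Gaussian inputs, polynomial targets and isotropic noisy-gradient methods with a narrow first layer, it determines the error at every non-integer budget exponent above one, and it orders the admissible algebras.

Several questions remain.

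1. *Wide first layers.* At unrestricted width, a target of leap $p\geq2$ has budget exponent between $p/2-1$ and $p-1$. The smoothing results of Damian et al. [2023] suggest that the answer is $p/2$.
2. *Plain stochastic gradient descent.* Does joint training of all layers attain the floor in Theorem 5.4? Over $\mathbb R$ this is close to the conjecture of Abbe et al. [2023], which we do not address.
3. *Other losses and exact gradients.* Transforming labels can lower the exponent [Damian et al., 2025], and very precise minibatch gradients can simulate general learning algorithms [Abbe et al., 2021]. We expect a generative leap over submodules to govern general losses.
4. *Non-polynomial targets.* Polynomiality enters Theorem 5.3 chiefly through the finite sum in (5.1). Does a network of bounded size attain the floor for every smooth target?
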